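# A Spectral Criterion for Irregular and Sparse Steps in an Approximation Method for Variational Inequalities and Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Klin-eam and Suantai for finding a fixed point of a nonexpansive mapping that also solves the variational inequality for a $\beta$-inverse-strongly monotone mapping $B$ in a Hilbert space. Such a point is assumed to exist. The steps may be arbitrary numbers in $[0,b]$, where $b<2\beta$, so they may oscillate and may vanish outside a sparse set of times. We give a spectral condition on the steps that is necessary and sufficient for strong convergence for all data and all standard viscosity weights whose sums between consecutive times of that set tend to zero. When the set consists of all times, the condition is recurrence along every Bohr set. For the weights $1/(n+2)$ and nonzero steps bounded away from zero, we determine how rarely $B$ may be evaluated. In that setting, evaluation at the times $\lfloor k^c\rfloor$, $c>1$, suffices for all data exactly when $c$ is not an integer.

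## 1. Introduction

Many convex problems ask for a distinguished point of a set that is known only through operators. A basic case is the intersection of a fixed point set with the solution set of a variational inequality. When one of the operators is expensive, it is natural to ask at which iterations it has to be used.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(S)$ denotes its fixed point set. A *contraction* with coefficient $\kappa\in(0,1)$ is a $\kappa$-Lipschitz mapping. A bounded linear operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ on $H$. For $\beta>0$, a mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. We write
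$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\},\qquad \Omega=F(S)\cap VI(C,B).$$

The iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n$ is due to Halpern [1]. In 1992, Wittmann [2] proved its strong convergence, when $F(S)\neq\emptyset$, under the conditions
$$\text{C1: }\lim_{n\to\infty}\alpha_n=0,\qquad \text{C2: }\sum_n\alpha_n=\infty,\qquad \text{C3: }\sum_n|\alpha_{n+1}-\alpha_n|<\infty .$$
Moudafi [3] replaced $u$ by $f(x_n)$ with a contraction $f$, and Marino and Xu [4] brought in the operator $A$. Iiduka and Takahashi [5] and Chen et al. [6] inserted a projected step for $B$. In 2009, Klin-eam and Suantai [7] combined these methods into
$$x_0\in C,\qquad x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)SP_C(x_n-\lambda_nBx_n)\big).\tag{1.1}$$

Fix $\beta>0$. We call $H,C,S,B,A,f,\gamma,x_0$ *admissible data* if they are as above, $f:C\to H$ is a contraction with coefficient $\kappa$, $0<\gamma<\overline\gamma/\kappa$, and $\Omega\ne\emptyset$. Then $A-\gamma f$ is Lipschitz and strongly monotone, so there is exactly one $q\in\Omega$ with
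$$\langle(\gamma f-A)q,p-q\rangle\le0\qquad\forall p\in\Omega.\tag{1.2}$$
The main theorem of [7] states that $x_n\to q$ if $\|A\|=1$, $f(C)\subset C$, C1–C3 hold, $\lambda_n\in[a,b]\subset(0,2\beta)$, and
$$\text{C4: }\sum_n|\lambda_{n+1}-\lambda_n|<\infty .$$

Later variants for a general nonexpansive $S$, such as those of Jung [8] and May [9], also bound the steps from below and restrict their variation. More is known for special $S$. Suzuki [10] removed C3 from Halpern's method for averaged mappings. In 2026, Sulaver [11] treated a strongly quasi-nonexpansive mapping composed with a resolvent of parameter $r_n$. For inverse-strongly monotone operators, that result allows irregular and vanishing $r_n$, provided $\sum_{\alpha_n/r_n\ge\varepsilon}\alpha_n<\infty$ for every $\varepsilon>0$. These classes of mappings exclude rotations, and we shall see that for general $S$ the arithmetic of the times at which $B$ is used matters.

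Let $E=\{e_0<e_1<\cdots\}$ be an infinite subset of $\mathbb N_0=\{0,1,\dots\}$, and suppose that $\lambda_n=0$ for $n\notin E$. The choice $E=\mathbb N_0$ is always possible. Under C1, convergence for all data requires
$$\text{C5: }\lim_{k\to\infty}\sum_{e_k\le n<e_{k+1}}\alpha_n=0;$$
see Remark 3.5. If $E$ has bounded gaps, C5 follows from C1.

Let $\mathcal P$ be the set of finite positive Borel measures $\mu$ on the unit circle $\mathbb T$ with $\mu(\{1\})=0$. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\zeta$ for the variable on $\mathbb T$. Put
$$\begin{aligned}J(k,L)&=\{e_l:\ k\le l<k+L,\ \lambda_{e_l}\ge1/L\},\\ d_\mu(k,L)&=\min\Big\{\Big\|\sum_{n\in J(k,L)}p_n\zeta^n\Big\|_\mu:\ p_n\ge0,\ \sum_{n\in J(k,L)}p_n=1\Big\},\end{aligned}\tag{1.3}$$
with $d_\mu(k,L)=\infty$ if $J(k,L)$ is empty. This quantity is nonincreasing in $L$. Our condition on the steps is
$$\text{C6: }\lim_{L\to\infty}\limsup_{k\to\infty}d_\mu(k,L)=0\qquad\forall\mu\in\mathcal P .$$

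This paper has two aims. The first is to prove that, for steps in $[0,b]$ with $b<2\beta$, C6 is necessary and sufficient for $x_n\to q$ for all admissible data and all weights satisfying C1–C3 and C5. Thus C4 can be deleted, and the lower bound on the steps is replaced by an exact condition. For example, omitting $B$ at every thousandth iteration can destroy convergence, whereas omitting it on a suitable set of density $0.999$ never does. Necessity refers to this whole class of weights; we do not characterize the good steps for each individual sequence $\{\alpha_n\}$. The second aim is to apply the method to sparse evaluation of $B$, to strict pseudocontractions, and to several variational inequalities.

Several tools are borrowed. Obtaining fixed points as means goes back to Baillon [12] and Takahashi [13], and Banach limits were used for Halpern's method by Shioji and Takahashi [14]. The isometric behaviour of nonexpansive dynamics in the limit appears in Dafermos and Slemrod [15]. Fourier conditions for linear ergodic averages appear in Blum and Eisenberg [16]. The reduction to a constant anchor follows Suzuki [17] and Aoyama and Kimura [18]. The main new ingredient is Lemma 2.6, which recovers the mean of an approximate nonlinear orbit from sparse samples.

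## 2. Preliminaries

Throughout, $0<b<2\beta$ and $\{\alpha_n\}\subset(0,1)$. The first lemma collects standard facts; see [19].

**Lemma 2.1.** *Let $S:C\to C$ be nonexpansive and let $B:C\to H$ be $\beta$-inverse-strongly monotone.*

(i) *$P_C$ is nonexpansive, and $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,y-z\rangle\ge0$ for all $z\in C$.*

(ii) *For $0\le\lambda\le2\beta$, the mapping $P_C(I-\lambda B)$ is nonexpansive and fixes every point of $VI(C,B)$.*

(iii) *A point $x\in C$ lies in $VI(C,B)$ if and only if $\langle Bw,x-w\rangle\le0$ for all $w\in C$.*

(iv) *$F(S)$ and $VI(C,B)$ are closed and convex.*

**Lemma 2.2** (see [20]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+o(t_n)$, where $t_n\in(0,1)$ and $\sum t_n=\infty$. Then $a_n\to0$.*

**Lemma 2.3.** *Let $v\in VI(C,B)$, $x\in C$, $\lambda\in[0,b]$, $y=P_C(x-\lambda Bx)$, and $D=\|x-v\|^2-\|y-v\|^2$.*

(i) *$D\ge0$ and $\|x-y\|\le K_1\sqrt D$, where $K_1=1+\sqrt{b/(2\beta-b)}$.*

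(ii) *Given $a,R>0$ and $w\in C$, there is $K_2$, independent of $x$ and $\lambda$, such that $\langle Bw,x-w\rangle\le K_2\sqrt D$ whenever $\lambda\ge a$ and $\|x-v\|\le R$.*

*Proof.* Put $h=Bx-Bv$. We have $D=\|x-y\|^2+2\langle x-y,y-v\rangle$. Moreover $\langle x-y,y-v\rangle\ge\lambda\langle Bx,y-v\rangle$ and $\langle h,y-v\rangle\ge\beta\|h\|^2-\langle h,x-y\rangle$. Hence
$$D\ge\|x-y-\lambda h\|^2+\lambda(2\beta-\lambda)\|h\|^2+2\lambda\langle Bv,y-v\rangle.\tag{2.1}$$
All three terms are nonnegative, and (i) follows. For (ii), monotonicity and $\langle Bv,v-w\rangle\le0$ give
$$\langle Bw,x-w\rangle\le\langle Bx,x-w\rangle\le\|h\|\|x-w\|+\|Bv\|\|x-y\|+\langle Bv,y-v\rangle .$$
Now use (2.1), part (i), and $D\le R\sqrt D$. □

A *Banach limit* is a positive, shift-invariant linear functional $\mathcal M$ on the bounded real sequences with $\mathcal M(1)=1$. It extends the ordinary limit and satisfies the Cauchy–Schwarz inequality. A subscript indicates the variable on which it acts. For a bounded sequence $\{z_n\}\subset H$, the vector $\mathcal M_nz_n$ is defined by $\langle\mathcal M_nz_n,w\rangle=\mathcal M_n\langle z_n,w\rangle$. If $z_n\in C$ and $g\ge0$ is bounded with $\mathcal Mg=1$, then $\mathcal M_n(g_nz_n)\in C$ by separation. We fix one Banach limit $\mathcal L$.

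**Lemma 2.4** (cf. [13]). *Let $S:C\to C$ be nonexpansive and let $\{z_n\}\subset C$ be bounded. If $\mathcal M_n\|z_{n+1}-Sz_n\|=0$ for a Banach limit $\mathcal M$, then $p=\mathcal M_nz_n$ lies in $F(S)$.*

*Proof.* From $\|z_{n+1}-Sp\|\le\|z_{n+1}-Sz_n\|+\|z_n-p\|$ we get $\mathcal M_n\|z_n-Sp\|^2\le\mathcal M_n\|z_n-p\|^2$. The left side equals $\mathcal M_n\|z_n-p\|^2+\|p-Sp\|^2$. □

In place of C3 we may use the weaker condition of Cho et al. [21]:
$$\text{C3}'\text{: }\ |\alpha_n-\alpha_{n-1}|\le o(\alpha_n)+\sigma_n,\qquad\sigma_n\ge0,\quad\sum_n\sigma_n<\infty .$$
Put $\pi_{N,n}=\prod_{l=n+1}^N(1-\alpha_l)$, with $\pi_{N,n}=1$ for $n\ge N$, and $w_{N,n}=\alpha_n\pi_{N,n}$. Under C2, $\pi_{N,n}\to0$ as $N\to\infty$ for each fixed $n$.

**Lemma 2.5.** *Assume C1, C2, C3′, and let $N_s\to\infty$. Then the following formula defines a Banach limit:*
$$\mathcal M_na_n=\mathcal L_s\sum_{n=0}^{N_s}w_{N_s,n}a_n.\tag{2.2}$$

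*Proof.* The weights are nonnegative, $\sum_{n\le N}w_{N,n}=1-\pi_{N,-1}\to1$, and $w_{N,0},w_{N,N}\to0$. Also
$$\sum_{n=1}^N|w_{N,n}-w_{N,n-1}|\le\sum_{n=1}^N\pi_{N,n}\sigma_n+\sum_{n=1}^Nw_{N,n}\,\epsilon_n$$
for a sequence $\epsilon_n\to0$. Both sums tend to zero, the first by dominated convergence. Summation by parts gives shift invariance. □

We use two classical theorems from [22]. By Herglotz's theorem, every positive definite sequence has the form $\int\zeta^d\,d\nu$, $d\in\mathbb Z$, for a finite positive measure $\nu$. By Wiener's theorem, $M^{-1}\sum_{|d|\le M}|\int\zeta^d\,d\nu|\to0$ if $\nu$ has no atoms. We also note that, by dominated convergence,
$$\lim_{M\to\infty}\Big\|\frac1M\sum_{i=0}^{M-1}\zeta^i\Big\|_\mu=0\qquad\forall\mu\in\mathcal P.\tag{2.3}$$

**Lemma 2.6.** *Let $S:C\to C$ be nonexpansive, let $\{z_n\}\subset C$ be bounded, and put $\eta_n=\|z_{n+1}-Sz_n\|$. Let $\{\lambda_n\}$ be any nonnegative sequence, define $d_\mu$ by (1.3), and let $\mathcal N$ be a Banach limit such that*

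(a) *the sequence $k\mapsto\sum_{e_k\le n<e_{k+1}}\eta_n$ is bounded and has $\mathcal N$-mean zero;*

(b) *for all $\mu\in\mathcal P$ and $\delta>0$ there is $L$ such that $X=\{k:d_\mu(k,L)>\delta\}$ satisfies $\mathcal N(\mathbf 1_X)\le\delta$.*

*Let $Q$ be the set of vectors $\mathcal N_m(g_mz_{e_m})$, where $g\ge0$ is bounded, $\mathcal Ng=1$, and $\inf\{\lambda_{e_m}:g_m>0\}>0$. Then*
$$p^*=\mathcal L_i\,\mathcal N_k\,z_{e_k+i}\ \in\ F(S)\cap\overline Q .$$

*Proof.* Call a nonnegative sequence *negligible* if it has the property of $\{\eta_n\}$ stated in (a). The sums of such a sequence over $[e_k,e_{k+L})$ have $\mathcal N$-mean zero for each $L$. Since $e_k+i\le e_{k+i}$, its forward shifts are negligible, and its values at $e_k+i$ have $\mathcal N_k$-mean zero for each $i\ge0$.

Lemma 2.4, applied to the Banach limit $a\mapsto\mathcal L_i\mathcal N_ka_{e_k+i}$, therefore gives $p^*\in F(S)$. After a translation we may assume that $p^*=0$.

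*Step 1: a spectral measure.* Put $R=\sup\|z_n\|$ and
$$\varepsilon_n=\tfrac12\big(\|z_n\|^2-\|z_{n+1}\|^2\big)+2R\eta_n .$$
Since $\|z_{n+1}\|\le\|z_n\|+\eta_n$, this sequence is nonnegative. It is negligible by telescoping. Nonexpansiveness gives $\|z_{n+1}-z_{m+1}\|^2-\|z_n-z_m\|^2\le4R(\eta_n+\eta_m)$, that is,
$$\langle z_{n+1},z_{m+1}\rangle\ge\langle z_n,z_m\rangle-\varepsilon_n-\varepsilon_m.\tag{2.4}$$
For fixed $d\ge0$, the sequence
$$\langle z_{n+1},z_{n+1+d}\rangle-\langle z_n,z_{n+d}\rangle+\varepsilon_n+\varepsilon_{n+d}$$
is thus nonnegative, and it is negligible by telescoping. Consequently $\Gamma(d)=\mathcal N_k\langle z_{e_k+i},z_{e_k+i+d}\rangle$ does not depend on $i\ge0$.

Put $\Gamma(-d)=\Gamma(d)$. For finitely supported real $(a_i)_{i\ge0}$ we have $\sum a_ia_j\Gamma(i-j)=\mathcal N_k\|\sum a_iz_{e_k+i}\|^2\ge0$. Herglotz's theorem gives a finite positive measure $\nu$ with
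$$\mathcal N_k\Big\|\sum_ia_iz_{e_k+i}\Big\|^2=\int\Big|\sum_ia_i\zeta^i\Big|^2d\nu.\tag{2.5}$$
Let $\mu\in\mathcal P$ be the restriction of $\nu$ to $\mathbb T\setminus\{1\}$.

*Step 2: points of $Q$.* Given $\delta\in(0,1)$, take $L$ and $X$ from (b). For $k\notin X$ choose a probability vector $(p_{k,j})_{0\le j<L}$, supported where $\lambda_{e_{k+j}}\ge1/L$, with
$$\Big\|\sum_jp_{k,j}\zeta^{e_{k+j}}\Big\|_\mu\le\delta .$$
For $k\in X$ or $k<0$ put $p_{k,j}=0$. The sequence $g'_m=\sum_jp_{m-j,j}$ has mean $\theta=1-\mathcal N(\mathbf 1_X)\ge1-\delta$. By shift invariance,
$$c^\delta:=\theta^{-1}\mathcal N_k\sum_jp_{k,j}z_{e_{k+j}}=\theta^{-1}\mathcal N_m(g'_mz_{e_m})\in Q .$$
Thus $Q$ is nonempty. It is also convex and bounded by $R$.

*Step 3: testing against a fixed $c\in Q$.* Let $c=\mathcal N_m(g_mz_{e_m})\in Q$, and put $c_i=\mathcal N_m(g_mz_{e_m+i})$. Replace $m$ by $e_m+i$ in (2.4), multiply by $g_m$, and apply $\mathcal N_m$. This gives
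$$\langle z_{n+1},c_{i+1}\rangle\ge\langle z_n,c_i\rangle-\varepsilon_n\qquad(n,i\ge0).\tag{2.6}$$
By (2.5), $\|\sum a_ic_i\|\le\|g\|_\infty\|\sum a_i\zeta^i\|_\mu$ whenever $\sum a_i=0$. In view of (2.3), the averages $M^{-1}\sum_{i<M}c_i$ form a Cauchy sequence. Their limit $\overline c$ satisfies
$$\Big\|\sum_ia_ic_i-\overline c\Big\|\le\|g\|_\infty\Big\|\sum_ia_i\zeta^i\Big\|_\mu\qquad\text{whenever }\sum_ia_i=1.\tag{2.7}$$
Averaging (2.6) over $i$ gives $\langle z_{n+1},\overline c\rangle\ge\langle z_n,\overline c\rangle-\varepsilon_n$. Hence $i\mapsto\mathcal N_k\langle z_{e_k+i},\overline c\rangle$ is nondecreasing. Its $\mathcal L$-mean is $\langle p^*,\overline c\rangle=0$, so
$$\mathcal N_k\langle z_{e_k},\overline c\rangle\le0.\tag{2.8}$$

Put $s_k=\sum_{e_k\le n<e_{k+L}}\varepsilon_n$. Iterating (2.6), we obtain
$$\langle z_{e_{k+j}},c\rangle\le\langle z_{e_{k+L}},c_{e_{k+L}-e_{k+j}}\rangle+s_k\qquad(0\le j<L).$$
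Since the $p_{k,j}$ are real, $|\sum_jp_{k,j}\zeta^{e_{k+L}-e_{k+j}}|=|\sum_jp_{k,j}\zeta^{e_{k+j}}|$ on $\mathbb T$. So (2.7) yields
$$\sum_jp_{k,j}\langle z_{e_{k+j}},c\rangle\le\langle z_{e_{k+L}},\overline c\rangle+R\|g\|_\infty\delta+s_k+R^2\mathbf 1_X(k)$$
for $k\notin X$. The same inequality holds for $k\in X$, where the left side is zero. Applying $\mathcal N_k$ and (2.8), we get
$$\langle c^\delta,c\rangle\le(R\|g\|_\infty+R^2)\frac{\delta}{1-\delta}.$$
Therefore $\inf_{c'\in Q}\langle c',c\rangle\le0$ for every $c\in Q$. Since $Q$ is bounded, this extends to every $c\in\overline Q$. For the point $c$ of least norm in $\overline Q$, the infimum is $\|c\|^2$. Thus $0\in\overline Q$. □

## 3. Main Results

We now characterize the step sequences for which (1.1) converges.

**Theorem 3.1.** *Let $0<b<2\beta$, let $E=\{e_0<e_1<\cdots\}\subset\mathbb N_0$, and let $\{\lambda_n\}\subset[0,b]$ vanish outside $E$. The following are equivalent.*

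(i) *Condition C6 holds.*

(ii) *For all admissible data and all $\{\alpha_n\}\subset(0,1)$ satisfying C1, C2, C3′ and C5, the sequence (1.1) converges strongly to the solution $q$ of (1.2).*

(iii) *Statement (ii) holds with C3 in place of C3′.*

*Proof.* Clearly (ii) implies (iii). We first show that (i) implies (ii).

*Step 1: reduction to a constant anchor.* Put $u=q+\gamma f(q)-Aq$ and $T_n=SP_C(I-\lambda_nB)$. Define
$$z_0=x_0,\qquad y_n=P_C(z_n-\lambda_nBz_n),\qquad z_{n+1}=P_C\big(\alpha_nu+(1-\alpha_n)Sy_n\big).$$
It suffices to prove that $z_n\to q$. Indeed, in that case $T_nz_n\to q$, and
$$z_{n+1}=P_C\big(\alpha_n\gamma f(z_n)+(I-\alpha_nA)T_nz_n+\alpha_n\xi_n\big),$$
where $\xi_n=u-\gamma f(z_n)+(A-I)T_nz_n\to0$. Fix $\gamma'\in(\gamma\kappa,\overline\gamma)$. Since $\|I-tA\|^2\le1-2t\overline\gamma+t^2\|A\|^2$ for $t\geq0$, we have for large $n$
$$\|x_{n+1}-z_{n+1}\|\le\big(1-(\gamma'-\gamma\kappa)\alpha_n\big)\|x_n-z_n\|+\alpha_n\|\xi_n\|.$$
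Lemma 2.2 then gives $x_n-z_n\to0$.

*Step 2: the weighted mean of the iterates.* For $v\in\Omega$, induction gives $\|z_n-v\|\le\max\{\|z_0-v\|,\|u-v\|\}$. By convexity of the squared norm,
$$\Delta_n(v):=\|z_n-v\|^2-\|z_{n+1}-v\|^2+\alpha_n\|u-v\|^2\ \ge\ \|z_n-v\|^2-\|y_n-v\|^2\ \ge0.\tag{3.1}$$
We have $\|z_{n+1}-Sy_n\|\le K\alpha_n$ with $K=\sup\|u-Sy_n\|$, and $y_n=z_n$ for $n\notin E$. By Lemma 2.3(i),
$$\eta_n:=\|z_{n+1}-Sz_n\|\le K\alpha_n+K_1\mathbf 1_E(n)\sqrt{\Delta_n(q)}.\tag{3.2}$$
Expanding $\|\alpha_n(u-q)+(1-\alpha_n)(Sy_n-q)\|^2$ also gives
$$\|z_{n+1}-q\|^2\le(1-\alpha_n)\|z_n-q\|^2+2\alpha_n\langle u-q,z_{n+1}-q\rangle+O(\alpha_n^2).$$
Choose $N_s\to\infty$ such that $\|z_{N_s+1}-q\|\to\limsup_n\|z_n-q\|$. Let $\mathcal M$ be the Banach limit (2.2), and put $p=\mathcal M_nz_n$. Iterating the last inequality, we obtain
$$\limsup_{n\to\infty}\|z_n-q\|^2\le2\langle u-q,p-q\rangle.\tag{3.3}$$
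By (1.2), it remains to show that $p\in\Omega$.

Let $k(n)=\min\{k:e_k\ge n\}$. Fix $i,j\ge0$ and put $t(n)=e_{k(n)+j}+i$. The function $t$ is nondecreasing, and $n\le t(n)\le e_{k(n)+i+j}$. In particular, $[n,t(n))$ contains at most $i+j$ points of $E$. Each of the two sums below extends over at most $i+j+1$ consecutive intervals $[e_k,e_{k+1})$, so C5 gives
$$\sum_{n\le l<t(n)}\alpha_l\to0\quad(n\to\infty),\qquad\tau_l:=\sum_{n:\ n\le l<t(n)}\alpha_n\to0\quad(l\to\infty).\tag{3.4}$$
We claim that
$$\mathcal M_n\sum_{n\le l<t(n)}\Delta_l(v)=0\qquad\forall v\in\Omega.\tag{3.5}$$
The inner sums are bounded, by telescoping and (3.4). For some constant $K'$,
$$\|z_{l+1}-v\|^2\le(1-\alpha_l)\|z_l-v\|^2-\Delta_l(v)+K'\alpha_l .$$
Iteration shows that $\sum_{l\le N}\pi_{N,l}\Delta_l(v)$ is bounded in $N$. Hence so is $\sum_{l<t(N)}\pi_{N,l}\Delta_l(v)$. Since $\pi_{N,n}\le\pi_{N,l}$ for $n\le l$,
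$$\sum_{n\le N}w_{N,n}\sum_{n\le l<t(n)}\Delta_l(v)\le\sum_{l<t(N)}\tau_l\,\pi_{N,l}\Delta_l(v).$$
The right side tends to zero, because $\tau_l\to0$ and $\pi_{N,l}\to0$ for fixed $l$. This proves (3.5).

By telescoping, (3.5) says that
$$\mathcal M_n\big(\|z_{t(n)}-v\|^2-\|z_n-v\|^2\big)=0\qquad\forall v\in\Omega.\tag{3.6}$$
Next, (3.2) gives
$$\sum_{n\le l<t(n)}\eta_l\le o(1)+K_1\Big((i+j)\sum_{n\le l<t(n)}\Delta_l(q)\Big)^{1/2},$$
so the left side has $\mathcal M$-mean zero. Taking $i=1$ and $j=0$, we get $\mathcal M_n\eta_n=0$, and Lemma 2.4 gives $p\in F(S)$. Therefore $\|z_{t(n)}-p\|\le\|z_n-p\|+\sum_{n\le l<t(n)}\eta_l$, and for all $i,j$,
$$\mathcal M_n\big(\|z_{t(n)}-p\|^2-\|z_n-p\|^2\big)\le0.\tag{3.7}$$

*Step 3: a second mean, which lies in $\Omega$.* Define a Banach limit by
$$\mathcal N_ka_k=\mathcal L_j\,\mathcal M_n\,a_{k(n)+j}.\tag{3.8}$$
Summing (3.1) over $[e_k,e_{k+1})$ and using C5, we find that
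$$0\le\Delta_{e_k}(q)\le\|z_{e_k}-q\|^2-\|z_{e_{k+1}}-q\|^2+o(1).$$
Thus $\mathcal N_k\Delta_{e_k}(q)=0$, and so $\mathcal N_k\sqrt{\Delta_{e_k}(q)}=0$. With (3.2) and C5, this verifies hypothesis (a) of Lemma 2.6. Hypothesis (b) holds because C6 makes the set $X$ finite for large $L$. This is the only use of C6.

Let $c=\mathcal N_m(g_mz_{e_m})\in Q$. Then $c\in C$, and for each $w\in C$, Lemma 2.3(ii) and (3.1) give
$$\langle Bw,c-w\rangle\le K_2\|g\|_\infty\,\mathcal N_m\sqrt{\Delta_{e_m}(q)}=0 .$$
By Lemma 2.1, $\overline Q\subset VI(C,B)$. Lemma 2.6 now yields
$$p^*=\mathcal L_i\,\mathcal L_j\,\mathcal M_n\,z_{e_{k(n)+j}+i}\in\Omega .$$

*Step 4: the two means agree.* Subtracting (3.6) with $v=p^*$ from (3.7), we get
$$\mathcal M_n\langle z_{t(n)}-z_n,p^*-p\rangle\le0$$
for all $i,j$. Applying $\mathcal L_j$ and then $\mathcal L_i$ gives $\|p^*-p\|^2\le0$. Hence $p\in\Omega$, and (3.3) proves (ii).

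It remains to show that (iii) implies (i). Suppose that C6 fails. Then there are $\mu\in\mathcal P$ and $\varepsilon\in(0,1)$ with $\limsup_kd_\mu(k,L)>\varepsilon$ for every $L$. After adding a point mass at $-1$, normalizing, and decreasing $\varepsilon$, we may assume that $\mu$ is a probability measure. For $j\ge1$ put $M_j=2^j$. Choose $k_j$ so that $d_\mu(k_j,M_j^4)>\varepsilon$ and the blocks $I_j=[e_{k_j},e_{k_j+M_j^3})$ are disjoint and increasing.

*Step 5: the weights.* Write $M=M_j$. The block $I_j$ consists of $M^3$ gaps $[e_l,e_{l+1})$. Call a gap long if its length is at least $M$.

If at least $M$ gaps are long, choose $M$ of them and spread mass $1/M$ uniformly over each. Otherwise, some $M^2$ consecutive gaps include no long one, and we spread mass $1$ uniformly over their union. In either case we obtain a sequence supported in $I_j$ with sum $1$, height at most $M^{-2}$, total variation at most $2/M$, and mass at most $1/M$ on each gap.

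Let $\alpha_n$ be $2^{-n-2}$ plus the sum of these sequences over $j$. Then $\alpha_n\in(0,1)$, conditions C1–C3 and C5 hold, and $\sum_{n\in I_j}\alpha_n\ge1$.

*Step 6: the data.* Regard the complex space $L^2(\mu)$ as a real Hilbert space. Take $C=H=\mathbb R\oplus L^2(\mu)$, $A=I$, $\gamma=1$, any $x_0$, and
$$f\equiv u=(1,0),\qquad S(t,h)=(t,\overline\zeta h),\qquad Bx=\beta^{-1}\max\{\langle x,w\rangle,0\}\,w,$$
where $w=(1,\mathbf 1)/\sqrt2$. The mapping $S$ is an isometry, and $B$ is $\beta$-inverse-strongly monotone. Since $\mu(\{1\})=0$, we have $\Omega=(-\infty,0]\times\{0\}$ and $q=0$.

By separation, there is a unit vector $h_j\in L^2(\mu)$ with $\operatorname{Re}\int\overline\zeta^{\,n}h_j\,d\mu\ge\varepsilon$ for all $n\in J(k_j,M_j^4)$. If this set is empty, any unit vector will do. For fixed $j$, put $v_n=(\varepsilon,-\overline\zeta^{\,n}h_j)$. Then
$$v_{n+1}=Sv_n,\qquad\|v_n\|^2=1+\varepsilon^2,\qquad\langle u,v_n\rangle=\varepsilon,$$
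and $Bv_n=0$ for $n\in J(k_j,M_j^4)$. The remaining steps in $I_j$ sum to at most $1/M_j$. Hence $\sum_{n\in I_j}\lambda_n\|Bv_n\|=O(1/M_j)$.

Suppose that $x_n\to0$. Then $T_nx_n\to0$. Uniformly for $n\in I_j$, as $j\to\infty$,
$$\begin{aligned}\|x_{n+1}-v_{n+1}\|^2&=\|T_nx_n-v_{n+1}+\alpha_n(u-T_nx_n)\|^2\\&=\|T_nx_n-v_{n+1}\|^2-\alpha_n(2\varepsilon+o(1))\\&\le\big(\|x_n-v_n\|+\lambda_n\|Bv_n\|\big)^2-\alpha_n(2\varepsilon+o(1)).\end{aligned}$$
Thus $\|x_n-v_n\|^2$ decreases across $I_j$ by at least $2\varepsilon-o(1)$. But it equals $1+\varepsilon^2+o(1)$ at both ends. This contradiction shows that (iii) fails. □

For $E=\mathbb N_0$ and steps bounded away from zero, C6 follows from (2.3). We therefore obtain [7, Theorem 3.1] without C4 and without the normalization $\|A\|=1$.

**Corollary 3.2.** *For admissible data, weights satisfying C1, C2, C3′, and arbitrary $\lambda_n\in[a,b]\subset(0,2\beta)$, the sequence (1.1) converges strongly to $q$.*

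For $E=\mathbb N_0$ and general steps, the criterion has an arithmetic form. A *Bohr set* is a set
$$V=\{i\in\mathbb N_0:\ |\zeta_s^{\,i}-1|<\delta,\ s=1,\dots,d\},\qquad\zeta_1,\dots,\zeta_d\in\mathbb T,\quad\delta>0.\tag{3.9}$$

**Corollary 3.3.** *Let $\{\lambda_n\}\subset[0,b]$ with $b<2\beta$. The sequence (1.1) converges strongly to $q$ for all admissible data and all weights satisfying C1–C3 if and only if every Bohr set $V$ has a finite nonempty subset $V_0$ with*
$$\liminf_{n\to\infty}\ \max_{i\in V_0}\lambda_{n+i}>0.\tag{3.10}$$

*Proof.* Take $e_k=k$, so that C5 is C1. We show that the stated condition is equivalent to C6.

Assume C6, and let $V$ be as in (3.9). Let $G$ be the closed subgroup of $\mathbb T^d$ generated by $(\zeta_1,\dots,\zeta_d)$. Choose a real continuous $\psi$ on $G$ with Haar mean $2$ that vanishes outside $\{g:\max_s|g_s-1|<\delta\}$. Approximate $2-\psi$ uniformly within $1/2$ by a linear combination of characters. Delete its constant term, which has modulus at most $1/2$. We obtain finitely many $a_r\in\mathbb C$ and $\omega_r\in\mathbb T\setminus\{1\}$ with
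$$\operatorname{Re}\sum_ra_r\omega_r^{\,i}\ge1\qquad\forall i\in\mathbb N_0\setminus V .$$
Let $\mu$ be the sum of the unit masses at the $\omega_r$. If $J(n,L)$ is nonempty and misses $n+V$, averaging this inequality and using Cauchy–Schwarz gives $1\le(\sum|a_r|^2)^{1/2}d_\mu(n,L)$. By C6, there is therefore an $L$ such that $J(n,L)$ meets $n+V$ for all large $n$. Take $V_0=V\cap[0,L)$.

Conversely, let $\mu\in\mathcal P$ and $\delta>0$. Choose $\zeta_1,\dots,\zeta_d\neq1$ so that the atoms of $\mu$ outside these points have total mass at most $\delta^2$. Apply (3.10) to the set (3.9), with $V_0\subset[0,K)$. There is $a>0$ such that each large $m$ has some $i(m)\in V_0$ with $\lambda_{m+i(m)}\ge a$. For large $n$, put
$$P(\zeta)=\frac1M\sum_{m=n}^{n+M-1}\zeta^{m+i(m)} .$$
Then $|P|\le1$ and $|P(\zeta_s)|\le\delta+2/(M|1-\zeta_s|)$. Each coefficient of $P$ is at most $K/M$. So the nonatomic part $\mu_c$ of $\mu$ satisfies
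$$\int|P|^2d\mu_c\le\frac KM\sum_{|l|<M+K}\Big|\int\zeta^l\,d\mu_c\Big|,$$
which tends to zero as $M\to\infty$ by Wiener's theorem. For $L\ge\max\{M+K,1/a\}$ we have $d_\mu(n,L)\le\|P\|_\mu$. Hence $\lim_L\limsup_nd_\mu(n,L)^2\le\delta^2(\mu(\mathbb T)+1)$, and C6 follows. □

**Example 3.4.** If $\lambda_n=0$ whenever a fixed integer $m\ge2$ divides $n$, then (3.10) fails for $V=m\mathbb N_0$, whatever the other steps are.

In contrast, fix $\varepsilon\in(0,1)$. Let $\lambda_n=b$ when the fractional part of $\sqrt2\,n^2$ lies in $(0,\varepsilon)$, and let $\lambda_n=0$ otherwise. The nonzero steps have density $\varepsilon$, and C6 holds with $E=\mathbb N_0$. To see this, take a continuous $1$-periodic $\chi\ge0$ of mean $1$, supported in $(0,\varepsilon)$ modulo $1$. Weyl's estimate says that $L^{-1}\sum_{m<L}\exp(2\pi\mathrm i(\vartheta m^2+sm))\to0$ uniformly in $s\in\mathbb R$ for irrational $\vartheta$. Approximating $\chi$ by trigonometric polynomials, we get
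$$\frac1L\sum_{m=n}^{n+L-1}\big(\chi(\sqrt2\,m^2)-1\big)\zeta^m\to0\qquad\text{uniformly in }n\text{ and }\zeta .$$
Now take $p_m$ proportional to $\chi(\sqrt2\,m^2)$ in (1.3) and use (2.3).

*Remark 3.5.* Neither C5 nor $b<2\beta$ can be omitted. Take $C=H=\mathbb R$, $A=I$, $\gamma=1$, $f\equiv1$ and $B=I/\beta$.

If $S=I$, then $q=0$ and $1-x_{n+1}=(1-\alpha_n)(1-x_n)$ for $n\notin E$. So $x_n\to0$ forces $\prod_{e_k<n<e_{k+1}}(1-\alpha_n)\to1$, which together with C1 gives C5.

If $S=-I$ and $\lambda_n\equiv2\beta$, then C6 holds and $q=0$, but $x_n\to1$ under C2.

## 4. Applications

We first ask how rarely $B$ may be evaluated with the usual harmonic weights. In the next two theorems,
$$\alpha_n=\frac1{n+2},\qquad\lambda_n\in[a,b]\subset(0,2\beta)\ \text{ for }n\in E,\qquad\lambda_n=0\ \text{ for }n\notin E.\tag{4.1}$$
For these weights, C5 means that $e_{k+1}/e_k\to1$. Call the infinite set $E$ *sufficient* if (1.1) converges strongly to $q$ for all admissible data and all steps as in (4.1).

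**Theorem 4.1.** *Every sufficient set satisfies $|E\cap[0,N]|/\log N\to\infty$. Conversely, if $h(N)\to\infty$, there is a sufficient set with $|E\cap[0,N]|\le h(N)\log N$ for all large $N$.*

*Proof.* By Remark 3.5, a sufficient set satisfies $e_{k+1}/e_k\to1$. Hence $\log e_k=o(k)$, which gives the first assertion.

For the second, we may assume that $h$ is nondecreasing. For large $r$ put $m_r=\min\{r,\lfloor\sqrt{h(2^r)}/2\rfloor\}$. Let $E\cap[2^r,2^{r+1})$ consist of $m_r$ runs of $m_r$ consecutive integers, starting at the points $2^r+\lfloor s2^r/m_r\rfloor$, $0\le s<m_r$. Then $e_{k+1}/e_k\to1$, and for large $N$,
$$|E\cap[0,N]|\le\tfrac14(1+\log_2N)h(N)\le h(N)\log N .$$
For fixed $M$ and large $k$, the points $e_k,\dots,e_{k+2M-1}$ include $M$ consecutive integers. So C6 follows from (2.3), and Theorem 3.1 applies. □

**Theorem 4.2.** *Let $c>1$. The set $E=\{\lfloor k^c\rfloor:k\ge0\}$ is sufficient if and only if $c$ is not an integer.*

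*Proof.* If $c$ is an integer, then $E$ misses the class $2$ modulo $4$. Take $C=H=\mathbb R^4$, with coordinates indexed modulo $4$. Let $(Sx)_g=x_{g-1}$, and let $\beta B$ be the orthogonal projection onto coordinate $2$. Let $A=I$, $\gamma=1$ and $f\equiv(1,1,1,1)$. Then $\Omega=\{0\}$. The coordinate $h_n$ of $x_n$ with index $n$ satisfies $h_{n+1}=\alpha_n+(1-\alpha_n)h_n$. Thus $h_n\to1$, and $E$ is not sufficient.

Now suppose that $c$ is not an integer. Since C1–C3 and C5 hold, the proof of Theorem 3.1 applies once we verify hypothesis (b) of Lemma 2.6 for the Banach limit (3.8). Here $w_{N,n}=1/(N+2)$, $k(N)^c/N\to1$, and $e_k-e_{k-1}\le ck^{c-1}+1$. Hence every $X\subset\mathbb N_0$, with upper density $\overline d(X)$, satisfies $\mathcal M_n\mathbf 1_X(k(n)+j)\le c\,\overline d(X)$ for each $j$. It follows that
$$\mathcal N(\mathbf 1_X)\le c\,\overline d(X).\tag{4.2}$$

We use the following theorem [23, Chapter 1, Theorem 3.5]. If, for some $r\ge1$, $\Phi^{(r)}(x)$ eventually tends monotonically to zero and $x|\Phi^{(r)}(x)|\to\infty$, then $\{\Phi(k)\}$ is uniformly distributed modulo $1$. It applies to $x^c$. It also applies to
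$$\Phi(x)=s(x+j)^c-s'(x+j')^c,\qquad s,s'\ne0,\quad j\ne j'.\tag{4.3}$$
Indeed, this function is asymptotic, together with all its derivatives, to a nonzero multiple of $x^\rho$. Here $\rho=c$ if $s\neq s'$, and $\rho=c-1$ otherwise. In both cases $\rho$ is positive and not an integer, and we take $r=\lceil\rho\rceil$.

Let $\zeta=\exp(2\pi\mathrm i\vartheta)$ with $0<\vartheta<1$. We claim that
$$\lim_{K\to\infty}\frac1K\sum_{k<K}\zeta^{e_{k+j}-e_{k+j'}}=0\qquad(j\ne j').\tag{4.4}$$
Write $\zeta^{\lfloor x\rfloor}=\exp(2\pi\mathrm i\vartheta x)\varphi(x)$, where $\varphi$ is $1$-periodic, Riemann integrable and of modulus $1$. Replace $\varphi$ in both factors by a partial sum $\psi$ of its Fourier series. By Cauchy–Schwarz and the uniform distribution of $k^c$, this changes the averages by at most $2\|\varphi-\psi\|_{L^2(0,1)}+o(1)$. The new averages tend to zero, by the uniform distribution of (4.3) for $s,s'\in\vartheta+\mathbb Z$. This proves (4.4).

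For $\mu\in\mathcal P$, dominated convergence now gives
$$\lim_{K\to\infty}\frac1K\sum_{k<K}\Big\|\frac1L\sum_{j<L}\zeta^{e_{k+j}}\Big\|_\mu^2=\frac{\mu(\mathbb T)}L .$$
For $L\ge1/a$, the set $\{k:d_\mu(k,L)>\delta\}$ therefore has upper density at most $\mu(\mathbb T)/(L\delta^2)$. Together with (4.2), this gives (b). □

Next, a mapping $T:C\to C$ is a *strict pseudocontraction* with constant $\rho\in[0,1)$ if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\rho\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C .$$
The following result extends [7, Theorem 4.1].

**Theorem 4.3.** *Let $S,A,f,\gamma$ be as in Section 1, and let $T$ be a strict pseudocontraction with constant $\rho$ such that $\Omega=F(S)\cap F(T)\neq\emptyset$. Let $\{\lambda_n\}\subset[0,b]$, with $b<1-\rho$, vanish outside $E$. Assume C1, C2, C3′, C5 and C6. Then, for every $x_0\in C$, the sequence*
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)S((1-\lambda_n)x_n+\lambda_nTx_n)\big)$$
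*converges strongly to the solution of (1.2).*

*Proof.* The mapping $B=I-T$ is $\frac{1-\rho}2$-inverse-strongly monotone, and $VI(C,B)=F(T)$. Also $x-\lambda_nBx=(1-\lambda_n)x+\lambda_nTx\in C$ for $x\in C$. Apply Theorem 3.1. □

Finally, we determine the orders in which several variational inequalities may be visited, one per iteration.

**Theorem 4.4.** *Let $\sigma:\mathbb N_0\to\{1,\dots,r\}$ and $\lambda_n\in[a,b]\subset(0,2\beta)$. In (1.1), replace $B$ by $B_{\sigma(n)}$, where $B_1,\dots,B_r$ are $\beta$-inverse-strongly monotone and $\Omega=F(S)\cap\bigcap_sVI(C,B_s)\ne\emptyset$. The following are equivalent.*

(i) *For all such data and all weights satisfying C1–C3, the iterates converge strongly to the solution of (1.2).*

(ii) *For every $s$ and every Bohr set $V$, there is a finite $V_0\subset V$ such that $s\in\sigma(n+V_0)$ for all large $n$.*

*In particular, (i) fails for the cyclic order when $r\ge2$.*

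*Proof.* Put $\lambda_n^{(s)}=\lambda_n$ if $\sigma(n)=s$, and $\lambda_n^{(s)}=0$ otherwise. If (i) holds, take all operators except $B_s$ to be zero. Corollary 3.3, applied to $\{\lambda_n^{(s)}\}$, gives (ii).

Assume (ii). By the proof of Corollary 3.3, each $\{\lambda_n^{(s)}\}$ satisfies C6 with $E=\mathbb N_0$. In the proof of Theorem 3.1, use $B_{\sigma(n)}$ in the definitions of $T_n$ and $y_n$. Steps 1, 2 and 4 are unchanged. In Step 3, apply Lemma 2.6 to $\{\lambda_n^{(s)}\}$ and Lemma 2.3(ii) to $B_s$. This gives $p^*\in F(S)\cap VI(C,B_s)$. Since $p^*$ does not depend on $s$, it lies in $\Omega$, and (i) follows.

For the cyclic order, (ii) fails with $V=r\mathbb N_0$. □
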